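# A SEMI-DISTANCE OF BURES TYPE THAT IS A PROXIMAL DISTANCE ON EVERY PROPER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Bures–Wasserstein distance is a semi-distance and a proximal distance on the second-order cone (Miao, Huang, Lim and Chen) and on every symmetric cone (Miao and Chen). We extend it to all finite-dimensional proper cones, which answers a question of the first four authors. The extension is jointly convex and continuous on the closed cone, its square root is a metric, and it is a proximal distance with infinite slope at every boundary point. It varies continuously with the cone and equals the known function on symmetric cones. It is also monotone under positive mass-preserving maps up to an error that can be prescribed arbitrarily small but cannot in general be zero. On nonsymmetric cones it is given by an integral of variational expressions.

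*2020 Mathematics Subject Classification.* 90C25, 52A41, 17C20.

*Key words and phrases.* Nonsymmetric cone, symmetric cone, proximal distance, Bures–Wasserstein distance, convexity.

## 1. Introduction

Let $\mathcal K$ be a *proper cone* in a finite-dimensional Euclidean space $\mathbb V$, that is, a closed pointed convex cone with nonempty interior. Our starting point is the conic program

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal K,$$

with $f$ proper, lower semicontinuous (l.s.c.) and convex. Interior proximal methods replace it by the subproblems

$$x^{k+1}=\arg\min_x\{f(x)+\lambda_k\,d(x,x^k)\},\qquad\lambda_k>0. \tag{1.1}$$

Auslender and Teboulle [3] isolated conditions on $d$ that keep these iterates in $\operatorname{int}\mathcal K$, and called such a $d$ a *proximal distance*. The Bregman distances of barriers are standard examples. They are generally not symmetric, and hence are not *semi-distances*, by which we mean nonnegative symmetric functions that vanish exactly on the diagonal.

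For the cone of squares of a Euclidean Jordan algebra, with quadratic representation $P$, Miao, Huang, Lim and Chen [11] studied

$$\mathrm d(x,y)=\operatorname{tr}(x+y)-2\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2}. \tag{1.2}$$

For matrices this is the squared Bures–Wasserstein distance [4]. Their main result [11, Theorem 3.7] is that on the second-order cone this semi-distance is a proximal distance. They asked whether the same holds on all symmetric cones, and whether the function extends to nonsymmetric cones. Miao and Chen [10] answered the first question affirmatively. We know of no earlier answer to the second.

In this paper we answer the second question for every proper cone, including the $p$-order, power, exponential and copositive cones. The role of the trace is played by an arbitrary functional $u\in\operatorname{int}\mathcal K^*$. Theorem 3.7 attaches to $(\mathcal K,u)$ a jointly convex proximal distance whose square root is a metric on $\mathcal K$. This function equals (1.2) in the Jordan setting, is invariant under isomorphisms of $(\mathcal K,u)$, and depends continuously on $\mathcal K$.

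We also verify the boundary axiom in a stronger form than [11]. There the function is given the value $+\infty$ on the boundary, which makes the subdifferential empty automatically. Our function is finite and continuous on the closed cone, and its subdifferential is empty on the boundary because its slope there is infinite.

The construction starts from two semi-distances that come from quantum information theory. The first, $\delta_0$, rests on the description of fidelity by measurements, due to Fuchs and Caves [6]; see Kimura, Nuida and Imai [8] and their references for general cones. The second, $\delta_1$, adapts to cones Matsumoto's reverse tests and the path distance they generate [9]. Neither is differentiable in general. We combine them and average over positive linear maps near the identity. The key step is a boundary estimate for $\delta_1$ that is strong enough to survive this averaging. The amount of averaging is governed by an invariant of $(\mathcal K,u)$ which, as we deduce from a theorem of Walsh [13], vanishes exactly on symmetric cones.

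Section 2 treats the two semi-distances and the invariant. Section 3 constructs the proximal distance, and Section 4 lists remaining questions.

We regard the dual cone $\mathcal K^*$ as a set of linear functionals and write $\preceq$ for the orders of both cones. We fix $u\in\operatorname{int}\mathcal K^*$, so that the base $B=\{x\in\mathcal K\mid u(x)=1\}$ is compact. A *positive mass-preserving map* from $(\mathcal K,u)$ to $(\mathcal K',u')$ is a linear map $\Lambda$ with $\Lambda\mathcal K\subset\mathcal K'$ and $u'\circ\Lambda=u$. The symbols $\nabla_1$ and $\partial_1$ refer to the first variable. Our references for convex analysis and Jordan algebras are [12] and [5].

## 2. Two semi-distances associated with a proper cone

We first list the features of (1.2) that we want to keep.

**Definition 2.1.** A function $\delta:\mathcal K\times\mathcal K\to\mathbb R_+$ is *of Bures type* if

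- (B1) $\sqrt\delta$ is a metric on $\mathcal K$;
- (B2) $\delta$ is jointly convex;
- (B3) $F(x,y):=\frac12[u(x)+u(y)-\delta(x,y)]$ satisfies $F(\alpha^2x,\beta^2y)=\alpha\beta F(x,y)$ for all $\alpha,\beta\ge0$.

By (B1), such a function is a semi-distance.

**Lemma 2.2.** *Let $\delta$ be of Bures type and let $x,y,p\in\mathcal K$.*

**(a)** *$\delta$ is positively homogeneous and subadditive, and $\delta(\alpha^2p,\beta^2p)=(\alpha-\beta)^2u(p)$ for $\alpha,\beta\geq 0$. In particular, $\delta(x+p,y)\le\delta(x,y)+u(p)$.*

**(b)** *$(\sqrt{u(x)}-\sqrt{u(y)})^2\le\delta(x,y)\le u(x)+u(y)$.*

**(c)** *$\delta$ is continuous on $\mathcal K\times\mathcal K$.*

**(d)** *$\delta$ is differentiable at $(x,\lambda x)$ whenever $x\in\operatorname{int}\mathcal K$ and $\lambda>0$.*

*Proof.* (a) Homogeneity and the formula follow from (B3) and $F(p,p)=u(p)$. Subadditivity then follows from (B2).

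(b) The lower bound is the triangle inequality for $x,y,0$. The upper bound is subadditivity.

(c) Let $x_j\to x$ in $\mathcal K$ and let $c\in\operatorname{int}\mathcal K$. For large $j$ we have $x+c-x_j\in\mathcal K$. The triangle inequality through $x+c$ gives
$$\sqrt{\delta(x_j,x)}\le\sqrt{u(x+c-x_j)}+\sqrt{u(c)}.$$
Since $c$ can be arbitrarily small, $\delta(x_j,x)\to0$. Joint continuity follows from (B1).

(d) Choose a basis $p_1,\dots,p_n\in\mathcal K$ of $\mathbb V$ with $\sum p_i=x$, and let $\xi_i$ be the coordinate functionals. By (a), for $(x',y')$ near $(x,\lambda x)$,
$$\delta(x',y')\le\sum_iu(p_i)\Big(\sqrt{\xi_i(x')}-\sqrt{\xi_i(y')}\Big)^2,$$
with equality at $(x,\lambda x)$. A convex function touched from above by a smooth function at an interior point is differentiable there. $\square$

For $a\in\mathcal K^*$, put $h_a(x,y)=(\sqrt{a(x)}-\sqrt{a(y)})^2$. A *partition* is a finite family $\{a_i\}\subset\mathcal K^*$ with $\sum a_i=u$. Taking the supremum and infimum over all partitions, define

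$$\delta_0(x,y)=\sup\sum_ih_{a_i}(x,y),\qquad F_0(x,y)=\inf\sum_i\sqrt{a_i(x)a_i(y)}.$$

Thus $\delta_0(x,y)=u(x)+u(y)-2F_0(x,y)$.

A *chain* from $x$ to $y$ consists of times $0=r_0<\dots<r_N=1$, points $x=x_0,x_1,\dots,x_N=y$, and, for each $k$, finite decompositions

$$x_{k-1}=\sum_i\alpha_{ki}^2\,p_{ki},\qquad x_k=\sum_i\beta_{ki}^2\,p_{ki},\qquad p_{ki}\in\mathcal K,\quad\alpha_{ki},\beta_{ki}\ge0 .$$

With $\Delta_k=r_k-r_{k-1}$, its *cost* is

$$\sum_{k=1}^N\frac1{\Delta_k}\sum_i(\alpha_{ki}-\beta_{ki})^2u(p_{ki}).$$

Let $\delta_1(x,y)$ be the infimum of these costs. The one-step chain with $p_{11}=x$ and $p_{12}=y$ shows that $\delta_1(x,y)\le u(x)+u(y)$.

**Proposition 2.3.** *The functions $\delta_0$ and $\delta_1$ are of Bures type, and $\delta_0\le\delta_1$. Neither increases when a positive mass-preserving map is applied to both arguments.*

*Proof.* Each sum $\sum h_{a_i}$ is jointly convex and is the square of a pseudometric. The partitions $\{a,u-a\}$ separate points, and $F_0$ clearly satisfies (B3). Hence $\delta_0$ is of Bures type.

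For any chain, Lemma 2.2(a) gives $\delta_0(x_{k-1},x_k)\le\sum_i(\alpha_{ki}-\beta_{ki})^2u(p_{ki})$. The triangle and Cauchy–Schwarz inequalities then give $\delta_0\le\delta_1$. So $\delta_1$ vanishes exactly on the diagonal, and $\delta_1(0,y)=u(y)$. Reversing chains shows symmetry. Concatenating chains on time intervals of lengths $\lambda$ and $1-\lambda$ gives
$$\delta_1(x,z)\le\frac{\delta_1(x,y)}{\lambda}+\frac{\delta_1(y,z)}{1-\lambda}.$$
The infimum over $\lambda\in(0,1)$ yields (B1).

A step can be subdivided without changing its cost, by interpolating linearly between $\alpha_{ki}$ and $\beta_{ki}$. Any two chains can therefore be given the same times and added. Thus $\delta_1$ is subadditive. It is also positively homogeneous, so (B2) holds.

For (B3), take $\rho,\sigma>0$ and a chain from $x$ to $y$ of cost $E$. Put $g_k=(1-r_k)/\rho+r_k/\sigma$. The times $r_k/(\sigma g_k)$, the points $x_k/g_k^2$ and the coefficients $\alpha_{ki}/g_{k-1}$, $\beta_{ki}/g_k$ form a chain from $\rho^2x$ to $\sigma^2y$. Its steps have lengths $\Delta_k/(\rho\sigma g_{k-1}g_k)$, and
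$$\frac{\rho\sigma g_{k-1}g_k}{\Delta_k}\Big(\frac{\alpha}{g_{k-1}}-\frac{\beta}{g_k}\Big)^2=\rho\sigma\frac{(\alpha-\beta)^2}{\Delta_k}+(\rho-\sigma)\Big(\frac{\alpha^2}{g_{k-1}}-\frac{\beta^2}{g_k}\Big).$$
After summation the last terms telescope, so the new cost is $\rho\sigma E+(\rho-\sigma)(\rho u(x)-\sigma u(y))$. Hence the function $F$ attached to $\delta_1$ satisfies $F(\rho^2x,\sigma^2y)\ge\rho\sigma F(x,y)$. Using $1/\rho$ and $1/\sigma$ gives equality. The case $\rho\sigma=0$ follows from $\delta_1(0,y)=u(y)$.

Finally, a positive mass-preserving map pulls partitions back to partitions, and sends chains to chains of the same cost. $\square$

The next theorem identifies $\delta_0$ on symmetric cones and recovers the result of [10] in the form we need. For matrices, the identification is that of [6], and (2.1) below is Alberti's variational formula [1].

**Theorem 2.4.** *Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra, and let $u=\operatorname{tr}$. Then $\delta_0$ equals (1.2) and is smooth on $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. For $y\in\operatorname{int}\mathcal K$, the function $\delta_0(\cdot,y)$, extended by $+\infty$ outside $\mathcal K$, is strictly convex on $\operatorname{int}\mathcal K$ and has no subgradient on $\operatorname{bd}\mathcal K$.*

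*Proof.* Identify $\mathcal K^*$ with $\mathcal K$ through $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, so that $u$ becomes the identity element $e$. Let $x,w\in\operatorname{int}\mathcal K$ and $y=P(w)x$. For every real $\lambda$,
$$\lambda^2x-2\lambda\,w\circ x+y=P(\lambda e-w)x\in\mathcal K .$$
Hence $\langle a,w\circ x\rangle\le\sqrt{\langle a,x\rangle\langle a,y\rangle}$ for all $a\in\mathcal K$. Summing over a partition gives $\langle w,x\rangle\le F_0(x,y)$.

On the other hand, a Jordan frame of $w$ is a partition. With this partition, the arithmetic–geometric mean inequality gives

$$2F_0(z,y)\le\langle w,z\rangle+\langle w^{-1},y\rangle\qquad(z\in\mathcal K). \tag{2.1}$$

Since $\langle w^{-1},y\rangle=\langle w,x\rangle$, we conclude that $F_0(x,y)=\langle w,x\rangle$, and that (2.1) is an equality at $z=x$.

Now let $x,y\in\operatorname{int}\mathcal K$ be arbitrary. Put $m=(P(x^{1/2})y)^{1/2}$ and $w=P(x^{-1/2})m$. The fundamental formula $P(w)=P(x^{-1/2})P(m)P(x^{-1/2})$ gives $P(w)x=y$. Therefore $F_0(x,y)=\langle w,x\rangle=\operatorname{tr}m$. So $\delta_0$ equals (1.2) in the interior, and by continuity everywhere. It is smooth in the interior because the square root is.

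The equality case of (2.1) gives

$$\nabla_1\delta_0(x,y)=e-w,\qquad P(w)x=y. \tag{2.2}$$

As $x=P(w)^{-1}y$, the gradient is injective in $x$, which implies strict convexity.

Let $x_j\in\operatorname{int}\mathcal K$ tend to $\bar x\in\operatorname{bd}\mathcal K$, and suppose that the corresponding $w_j$ have a cluster point $\bar w$. Then $y=P(\bar w)\bar x$. If $\bar w$ is invertible, then $\bar x\in\operatorname{int}\mathcal K$. If not, some nonzero idempotent $c$ satisfies $P(\bar w)c=0$, and then $\langle c,y\rangle=0$. Both are impossible, so $\|w_j\|\to\infty$. By [12, Theorem 26.1], the subdifferential is empty on the boundary. $\square$

Formula (2.1) suggests a way to measure how far a cone is from being symmetric. For $y\in\mathcal K$ and $w\in\operatorname{int}\mathcal K^*$, put $\mu(w)=\min_Bw$ and

$$\psi(y,w)=\max_{x\in\mathcal K}\{2F_0(x,y)-w(x)\}=\max_{x\in B}\frac{F_0(x,y)^2}{w(x)} .$$

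The second equality comes from maximizing along rays. The function $\psi(\cdot,w)$ is continuous and positively homogeneous. It is superadditive because $F_0$ is, and $0<\psi(y,w)\le u(y)/\mu(w)$ for $y\ne0$. Define

$$\theta(\mathcal K,u)=\sup\ \mu(w)^2\big[\psi(y+z,w)-\psi(y,w)-\psi(z,w)\big]. \tag{2.3}$$

The supremum runs over $y,z\in\mathcal K$ with $u(y+z)=1$, and over $w\in\operatorname{int}\mathcal K^*$ with $w\preceq u$. The expression in (2.3) lies between $0$ and $\mu(w)$, so $0\le\theta\le1$.

**Theorem 2.5.** *We have $\theta(\mathcal K,u)=0$ if and only if $\mathcal K$ is symmetric, that is, homogeneous and self-dual for some inner product.*

*Proof.* Let $\mathcal K$ be symmetric. It is then a cone of squares [5, Theorem III.3.1], and its automorphisms act transitively on $\operatorname{int}\mathcal K^*$, so we may assume $u=\operatorname{tr}$. For interior $y$, (2.1) and its equality case at $P(w)^{-1}y$ give $\psi(y,w)=\langle w^{-1},y\rangle$. By continuity, $\psi(\cdot,w)$ is linear on $\mathcal K$. Thus $\theta=0$.

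Conversely, let $\theta=0$. Since $\psi(y,\lambda w)=\psi(y,w)/\lambda$, the function $\psi(\cdot,w)$ is additive for every $w\in\operatorname{int}\mathcal K^*$. It is therefore the restriction of a functional $\iota(w)\in\operatorname{int}\mathcal K^*$. The map $\iota$ reverses order and is homogeneous of degree $-1$. By symmetry of $F_0$,
$$\iota(w)\preceq v\iff 2F_0(x,y)\le w(x)+v(y)\ \text{ for all }x,y\in\mathcal K\iff\iota(v)\preceq w .$$
Hence $w':=\iota(\iota(w))\preceq w$. The same inequality applied to $\iota(w)$ gives $\iota(w')\preceq\iota(w)$.

Suppose that $a=w-w'\ne0$, and let $y\in B$ maximize $a$ on $B$. The partition $\{a/a(y),\,u-a/a(y)\}$ shows that $F_0(x,y)^2\le a(x)/a(y)$ for all $x\in\mathcal K$. So a point $x\in B$ attaining $\psi(y,w)>0$ has $a(x)>0$. Then
$$\psi(y,w')\ge\frac{F_0(x,y)^2}{w(x)-a(x)}>\psi(y,w),$$
which contradicts $\iota(w')\preceq\iota(w)$.

Thus $\iota$ is an involution. Consequently, for every $\lambda>0$, we have $\iota(v)\preceq\lambda\iota(w)$ if and only if $w\preceq\lambda v$. A self-map with this property is called gauge-reversing. Walsh [13, Theorem 1.1] proved that the interior of a finite-dimensional proper cone admits one only if the cone is symmetric. Hence $\mathcal K^*$ is symmetric, and so is $\mathcal K$. $\square$

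One might hope that $\delta_0$ or $\delta_1$ is a proximal distance on every cone. The next result rules out these two and every other monotone semi-distance. For Bregman divergences, related restrictions imposed by monotonicity were studied by Harremoës [7].

**Proposition 2.6.** *Let $Q=\{(x_0,x_1,x_2)\mid x_0\ge\max(|x_1|,|x_2|)\}$ and $u(x)=x_0$. No semi-distance $\delta$ on $Q$ is both differentiable in its first variable on $\operatorname{int}Q\times\operatorname{int}Q$ and nonincreasing under all positive mass-preserving self-maps of $(Q,u)$.*

*Proof.* The maps $\Pi_ix=(x_0,x_i,x_i)$, $i=1,2$, are positive and mass-preserving. Both fix $y=(1,0,0)$ and $x=(1,r,r)$, where $|r|<1$. Monotonicity gives $\delta(x+v,y)\ge\delta(x,y)$ for small $v\in\ker\Pi_i$. So $\nabla_1\delta(x,y)$ annihilates $(0,0,1)$ and $(0,1,0)$. Hence $\delta((1,r,r),y)$ is constant in $r$, and therefore zero. This is impossible for a semi-distance. $\square$

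## 3. A proximal distance with respect to $\operatorname{int}\mathcal K$

**Definition 3.1** ([3]). Let $C\subset\mathbb V$ be nonempty, open and convex. A *proximal distance* with respect to $C$ is a function $d:\mathbb V\times\mathbb V\to\mathbb R_+\cup\{+\infty\}$ such that, for every $y\in C$:

- (P1) $d(\cdot,y)$ is proper, l.s.c. and convex on $\mathbb V$, and of class $C^1$ on $C$;
- (P2) $\operatorname{dom}d(\cdot,y)\subset\bar C$ and $\operatorname{dom}\partial_1d(\cdot,y)=C$;
- (P3) $d(x,y)\to+\infty$ as $\|x\|\to\infty$;
- (P4) $d(y,y)=0$.

Consider the set of linear maps
$$\mathcal G=\{G:\mathbb V\to\mathbb V\mid G\mathcal K\subset\mathcal K,\ u\circ G\preceq u\}.$$
It is compact and convex. Its interior contains $x\mapsto\frac12u(x)c$ for every $c\in B\cap\operatorname{int}\mathcal K$. Let $dG$ be Lebesgue measure on $\mathcal G$, normalized to total mass one. For $t\in[0,1]$, $s\in(0,1)$ and $G\in\mathcal G$, put
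$$\tau=t^2\exp(-1/s),\qquad\Gamma=(1-\tau)I+\tau G,\qquad b=u-u\circ\Gamma=\tau(u-u\circ G).$$
Then $b\in\mathcal K^*$, and $\Gamma x\succeq x/2$ for $x\in\mathcal K$. Write $\delta_t=(1-t)\delta_0+t\delta_1$, which is again of Bures type. For $x,y\in\mathcal K$ define

$$D_t(x,y)=\int_0^1\!\!\int_{\mathcal G}\big[\delta_t(\Gamma x,\Gamma y)+h_b(x,y)\big]\,dG\,ds, \tag{3.1}$$

and set $D_t=+\infty$ outside $\mathcal K\times\mathcal K$. Note that $D_0=\delta_0$. The average over $G$ will produce differentiability. The rapid decay of $\tau$ as $s\downarrow0$ will keep the slope at the boundary infinite.

**Proposition 3.2.** *For $t\in[0,1]$, the function $D_t$ is of Bures type on $\mathcal K$. For $x,y\in\mathcal K$ and $S=u(x)+u(y)$,*

$$-3tS\le D_t(x,y)-\delta_0(x,y)\le tS. \tag{3.2}$$

*Proof.* We may assume $t>0$. Each integrand in (3.1) is jointly convex and is the square of a pseudometric. It satisfies (B3) because $u\circ\Gamma+b=u$. These properties pass to the integral, the triangle inequality by Minkowski's inequality. If $x\ne y$, then $b(x-y)$ is a nonconstant affine function of $G$. Hence $h_b(x,y)>0$ for almost every $G$, and $D_t(x,y)>0$.

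If $\{a_i\}$ is a partition, so is the family consisting of $b$ and the $a_i\circ\Gamma$. Therefore $\delta_0(\Gamma x,\Gamma y)+h_b(x,y)\le\delta_0(x,y)$. Together with $\delta_1(\Gamma x,\Gamma y)\le S$, this gives the upper bound.

Lemma 2.2(a) gives $\delta_0(\Gamma x,(1-\tau)x)\le\tau u(x)$, and likewise for $y$. By the triangle inequality,
$$\sqrt{\delta_0(\Gamma x,\Gamma y)}\ge\sqrt{(1-\tau)\delta_0(x,y)}-\sqrt{2\tau S}.$$
Since $\delta_0(x,y)\le S$ and $\tau\le t^2/2$, it follows that
$$\delta_0(\Gamma x,\Gamma y)\ge\delta_0(x,y)-(\tau+2\sqrt{2\tau})S\ge\delta_0(x,y)-3tS.$$
The lower bound now follows from $\delta_t\ge\delta_0$. $\square$

**Proposition 3.3.** *Let $t\in(0,1]$. Then $D_t$ is of class $C^1$ on $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$, and $D_t(\cdot,y)$ is strictly convex on $\mathcal K$ for each $y\in\operatorname{int}\mathcal K$.*

*Proof.* Fix $x,y\in\operatorname{int}\mathcal K$. We claim that, for each $s$ and almost every $G$, the integrand in (3.1) is differentiable at $(x,y)$. The term $h_b$ is smooth there, since $b$ is either zero or positive on $\operatorname{int}\mathcal K$. The points $\Gamma x$ and $\Gamma y$ are interior. If $x,y$ are linearly dependent, Lemma 2.2(d) proves the claim. If they are independent, then $G\mapsto(\Gamma x,\Gamma y)$ is an affine surjection from the space of linear maps onto $\mathbb V\times\mathbb V$, so preimages of null sets are null. The convex function $\delta_t$ is differentiable almost everywhere in the interior [12, Theorem 25.5], and the claim follows.

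The integrands are convex and lie between $0$ and $u(x)+u(y)$. They are therefore uniformly Lipschitz near $(x,y)$. By dominated convergence, the directional derivative of $D_t$ at $(x,y)$ is linear in the direction. So $D_t$ is of class $C^1$ in the interior [12, Theorem 25.2 and Corollary 25.5.1].

Finally, let $x\ne x'$ in $\mathcal K$. For almost every $G$ we have $b(x)\ne b(x')$, and in particular $b(y)>0$. The function $r\mapsto(\sqrt r-\sqrt{b(y)})^2$ is then strictly convex on $\mathbb R_+$. Hence $D_t(\cdot,y)$ is strictly convex on $[x,x']$. $\square$

We turn to the boundary. For a function $\delta$ on $\mathcal K\times\mathcal K$ that is convex in its first variable, write
$$\delta'(x,y)=\lim_{r\downarrow0}\frac{\delta(x+ry,y)-\delta(x,y)}r .$$
The quotients decrease to this limit, which may be $-\infty$. The following estimate needs no regularity of $\operatorname{bd}\mathcal K$. Its idea is that whenever a chain creates mass very quickly, it is cheaper to supply that mass at the start.

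**Lemma 3.4.** *Let $x,y\in\mathcal K$ and $M,\kappa>0$. Assume that $p\preceq\kappa u(p)y$ for all $p\in\mathcal K$, and that $\exp(2M)x-y\notin\mathcal K$. Then*
$$\delta_1'(x,y)\le u(y)-M/\kappa .$$

*Proof.* We first find $q\in\mathcal K$ such that

$$y\preceq\exp(2M)(x+q),\qquad\delta_1(x+q,y)\le\delta_1(x,y)-Mu(q). \tag{3.3}$$

Given a chain from $x$ to $y$, put
$$\tilde\alpha_{ki}=\max\Big\{\alpha_{ki},\frac{\beta_{ki}}{1+M\Delta_k}\Big\},\qquad q_k=\sum_{l>k}\sum_i(\tilde\alpha_{li}^2-\alpha_{li}^2)p_{li}\in\mathcal K,\qquad\tilde x_k=x_k+q_k .$$
Then $q_N=0$ and
$$\tilde x_{k-1}=\sum_i\tilde\alpha_{ki}^2p_{ki}+q_k,\qquad\tilde x_k=\sum_i\beta_{ki}^2p_{ki}+q_k .$$
This is a chain from $x+q_0$ to $y$, in which the summand $q_k$ costs nothing. Moreover, $\tilde x_k\preceq(1+M\Delta_k)^2\tilde x_{k-1}$, so that $y\preceq\exp(2M)(x+q_0)$.

To compare the costs, drop the indices. If $\tilde\alpha>\alpha$, then $\beta-\tilde\alpha=M\Delta\tilde\alpha$, and
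$$\frac{(\beta-\alpha)^2-(\beta-\tilde\alpha)^2}{\Delta}\ge\frac{2(\tilde\alpha-\alpha)(\beta-\tilde\alpha)}{\Delta}=2M\tilde\alpha(\tilde\alpha-\alpha)\ge M(\tilde\alpha^2-\alpha^2).$$
So the cost has dropped by at least $Mu(q_0)$. In particular, the points $q_0$ stay bounded along a minimizing sequence of chains. By continuity of $\delta_1$, any cluster point $q$ of them satisfies (3.3).

The second hypothesis forces $q\ne0$. Put $r=\kappa u(q)>0$, so that $ry-q\in\mathcal K$. By Lemma 2.2(a) and (3.3),
$$\delta_1(x+ry,y)\le\delta_1(x+q,y)+ru(y)\le\delta_1(x,y)+r\big(u(y)-M/\kappa\big).$$
Since $\delta_1'(x,y)$ is at most any difference quotient, the lemma follows. $\square$

**Proposition 3.5.** *Let $t\in(0,1]$, $x\in\operatorname{bd}\mathcal K$ and $y\in\operatorname{int}\mathcal K$. Then $D_t'(x,y)=-\infty$, and hence $\partial_1D_t(x,y)=\emptyset$.*

*Proof.* Since $B$ is compact and $y$ is interior, there is $\kappa>0$ with $p\preceq\kappa u(p)y/2$ for all $p\in\mathcal K$. Thus $p\preceq\kappa u(p)\Gamma y$ for all $s$ and $G$.

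Choose a nonzero $a\in\mathcal K^*$ with $a(x)=0$ and $a\preceq u$. Then
$$a(\Gamma x)=\tau a(Gx)\le\exp(-1/s)\,u(x),\qquad a(\Gamma y)\ge a(y)/2>0 .$$
Take $M=1/(4s)$. There is $s_0\in(0,1)$, independent of $G$, such that $\exp(2M)a(\Gamma x)<a(\Gamma y)$ for $s<s_0$. For these $s$, Lemma 3.4 gives
$$\delta_1'(\Gamma x,\Gamma y)\le u(\Gamma y)-\frac1{4\kappa s}.$$

For all $s$ and $G$, subadditivity bounds the difference quotients of $\delta_0$ and $\delta_1$ at $(\Gamma x,\Gamma y)$ from above by $u(\Gamma y)$. It bounds those of $h_b$ at $(x,y)$ by $b(y)$. Since $u(\Gamma y)+b(y)=u(y)$, monotone convergence yields
$$D_t'(x,y)\le u(y)-\int_0^{s_0}\frac{t}{4\kappa s}\,ds=-\infty .$$
A subgradient at $x$ would bound this directional derivative from below. $\square$

Next we let the cone vary. A superscript $j$ marks objects attached to $(\mathcal K^j,u)$.

**Proposition 3.6.** *Let $\mathcal K^j\subset\mathbb V$ be proper cones with $u\in\operatorname{int}(\mathcal K^j)^*$, whose bases $B^j$ tend to $B$ in the Hausdorff distance. Then $\theta(\mathcal K^j,u)\to\theta(\mathcal K,u)$. Moreover, if $x_j,y_j\in\mathcal K^j$ tend to $x,y$, and $t_j\to t$ in $[0,1]$, then $D^j_{t_j}(x_j,y_j)\to D_t(x,y)$.*

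*Proof.* Some ball of the hyperplane $\{u=1\}$, with center $c$ and radius $r>0$, lies in $B$ and in $B^j$ for all large $j$. Let $\eta_j$ be the Hausdorff distance between $B^j$ and $B$, divided by $r$, and put
$$R_jz=(1-\eta_j)z+\eta_ju(z)c.$$
For large $j$, the map $R_j$ preserves $u$, sends $\mathcal K$ into $\mathcal K^j$, and sends $\mathcal K^j$ into $\mathcal K$. For $i=0,1$, Proposition 2.3 gives
$$\delta_i^j(R_j^2x_j,R_j^2y_j)\le\delta_i(R_jx_j,R_jy_j)\le\delta_i^j(x_j,y_j).$$
The middle term tends to $\delta_i(x,y)$. By Lemma 2.2, $\delta_i^j(z,R_j^2z)\le4\eta_ju(z)$ for $z\in\mathcal K^j$. So by (B1) the two outer terms differ by $o(1)$, and

$$\delta_i^j(x_j,y_j)\to\delta_i(x,y). \tag{3.4}$$

It follows that $\psi^j(y_j,w_j)\to\psi(y,w)$ whenever $w_j\to w\in\operatorname{int}\mathcal K^*$. The triples $(y_j,z_j,w_j)$ admissible in (2.3) for $\mathcal K^j$ are uniformly bounded. Consider a convergent sequence of them, with limit $(y,z,w)$. If $w\in\operatorname{int}\mathcal K^*$, the expression in (2.3) tends to its value at the limit. Otherwise it tends to zero, being at most $\mu^j(w_j)$. Conversely, each admissible triple $(y,z,w)$ for $\mathcal K$ is the limit of the admissible triples $(R_jy,R_jz,w\circ R_j)$. Therefore $\theta(\mathcal K^j,u)\to\theta(\mathcal K,u)$.

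The sets $\mathcal G^j$ are uniformly bounded. If $G\in\operatorname{int}\mathcal G$, then $GB$ is a compact subset of $\{z\in\operatorname{int}\mathcal K\mid u(z)<1\}$, so $G\in\mathcal G^j$ for large $j$. If $G\in\mathcal G^j$ for infinitely many $j$, then $G\in\mathcal G$. Thus the indicator functions of $\mathcal G^j$ converge almost everywhere to that of $\mathcal G$. The last assertion follows from (3.4) and dominated convergence in (3.1). $\square$

We can now state the main result.

**Theorem 3.7.** *Fix $\varepsilon\in(0,1]$. For every finite-dimensional proper cone $\mathcal K$ and every $u\in\operatorname{int}\mathcal K^*$, define*
$$\mathbf d_{\mathcal K,u}=D_t\qquad\text{with}\qquad t=\tfrac14\,\varepsilon\,\theta(\mathcal K,u).$$

**(a)** *$\mathbf d_{\mathcal K,u}$ is a proximal distance with respect to $\operatorname{int}\mathcal K$. For $y\in\operatorname{int}\mathcal K$, the function $\mathbf d_{\mathcal K,u}(\cdot,y)$ is strictly convex on $\operatorname{int}\mathcal K$.*

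**(b)** *$\mathbf d_{\mathcal K,u}$ is of Bures type. In particular, it is a finite, continuous, jointly convex semi-distance on $\mathcal K$, and its square root is a metric.*

**(c)** *If $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra and $u=\operatorname{tr}$, then $\mathbf d_{\mathcal K,u}$ equals (1.2) on $\mathcal K\times\mathcal K$.*

**(d)** *$\mathbf d_{\mathcal K,u}$ is invariant under linear isomorphisms of pairs $(\mathcal K,u)$. It is continuous in the cone: under the hypotheses of Proposition 3.6, $\mathbf d_{\mathcal K^j,u}(x_j,y_j)\to\mathbf d_{\mathcal K,u}(x,y)$.*

**(e)** *For every positive mass-preserving map $\Lambda:(\mathcal K,u)\to(\mathcal K',u')$ and all $x,y\in\mathcal K$,*
$$\mathbf d_{\mathcal K',u'}(\Lambda x,\Lambda y)\le\mathbf d_{\mathcal K,u}(x,y)+\varepsilon\,\big(u(x)+u(y)\big).$$

*No family of functions satisfies (a), (b) and (e) on all proper cones with $\varepsilon=0$.*

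*Proof.* Part (b) follows from Proposition 3.2 and Lemma 2.2(c).

By (b), the function $\mathbf d_{\mathcal K,u}(\cdot,y)$ is proper, l.s.c. and convex, with domain $\mathcal K$, and (P4) holds. Lemma 2.2(b) gives (P3), because $u(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal K$. If $\theta(\mathcal K,u)>0$, then differentiability, strict convexity and (P2) follow from Propositions 3.3 and 3.5. If $\theta(\mathcal K,u)=0$, then $\mathbf d_{\mathcal K,u}=\delta_0$, and by Theorem 2.5 the pair $(\mathcal K,u)$ is isomorphic to a cone of squares with its trace. In that case Theorem 2.4 supplies the same three properties. This proves (a).

Part (c) follows from Theorems 2.4 and 2.5. Every ingredient of (2.3) and (3.1), including the normalized measure $dG$, is preserved by isomorphisms. Together with Proposition 3.6, this proves (d). Part (e) follows from the monotonicity of $\delta_0$ and from (3.2) on both cones, since both parameters are at most $\varepsilon/4$. The last sentence follows from Proposition 2.6. $\square$

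**Corollary 3.8.** *Let $f$ be proper, l.s.c., convex and bounded below on $\mathcal K$, with $\operatorname{dom}f\cap\operatorname{int}\mathcal K\ne\emptyset$. For $x^0\in\operatorname{int}\mathcal K$ and $d=\mathbf d_{\mathcal K,u}$, the scheme (1.1) defines a unique sequence, and this sequence lies in $\operatorname{int}\mathcal K$.*

*Proof.* Suppose that $x^k$ is interior. The objective of (1.1) is proper, l.s.c. and coercive, so it has a minimizer. By the sum rule [12, Theorem 23.8], every minimizer lies in $\operatorname{dom}\partial_1d(\cdot,x^k)=\operatorname{int}\mathcal K$. Strict convexity gives uniqueness. $\square$

Homogenization extends the result to all sets allowed in Definition 3.1.

**Corollary 3.9.** *Every nonempty open convex set $C\subset\mathbb R^n$ has a proximal distance that is finite, continuous and jointly convex on $\bar C\times\bar C$, and whose square root is a metric on $\bar C$.*

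*Proof.* Let $W$ be the lineality space of $\bar C$, and let $\pi$ be the orthogonal projection onto $W^\perp$. The closed convex set $\pi\bar C=\bar C\cap W^\perp$ contains no line. Hence the closed cone $\mathcal K\subset\mathbb R\times W^\perp$ generated by $\{1\}\times\pi\bar C$ is proper. Choose $u\in\operatorname{int}\mathcal K^*$ and put
$$d(x,y)=\mathbf d_{\mathcal K,u}\big((1,\pi x),(1,\pi y)\big)+\|(I-\pi)(x-y)\|^2 .$$
Only (P2) is not immediate from Theorem 3.7. Let $x\in\operatorname{bd}C$ and $y\in C$. The function $\mathbf d_{\mathcal K,u}(\cdot,(1,\pi y))$ is finite at $(1,\pi x)$ and has no subgradient there. Its directional derivative toward the interior point $(1,\pi y)$ is therefore $-\infty$ [12, Theorem 23.3]. The same is then true of $d(\cdot,y)$ at $x$ in the direction $y-x$, so $\partial_1d(x,y)=\emptyset$. $\square$

The convergence analysis in [3] uses, in addition to Definition 3.1, an *induced proximal distance*. This is a function $H$, finite on $C\times C$, that satisfies in particular

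$$\langle z-x,\nabla_1d(x,y)\rangle\le H(z,y)-H(z,x)\qquad(x,y,z\in C). \tag{3.5}$$

This property cannot be added to Theorem 3.7, because it already fails for (1.2). The proof is an integrability argument like the one by which Alvarez, Bolte and Brahic [2] characterize Hessian metrics.

**Proposition 3.10.** *If the cone of squares $\mathcal K$ is not polyhedral, then no real-valued $H$ satisfies (3.5) for the function (1.2) and $C=\operatorname{int}\mathcal K$.*

*Proof.* Let $L(x)$ denote Jordan multiplication by $x$. Differentiating (2.2) at $y=x$, where $w=e$, gives
$$\nabla_1\mathrm d(x,y)=\tfrac12L(x)^{-1}(x-y)+O(\|x-y\|^2),$$
locally uniformly in the interior. Suppose that $H$ exists. Sum (3.5) along finer and finer subdivisions of a closed polygon in $\operatorname{int}\mathcal K$, in both orientations. This gives $\oint\langle L(x)^{-1}(z-x),dx\rangle=0$ for every interior $z$.

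Subtracting these identities for two values of $z$, we see that $x\mapsto L(x)^{-1}v$ is a gradient field for every $v\in\mathbb V$. Its Jacobian is $-L(x)^{-1}L(p)$, where $p=L(x)^{-1}v$, and it must be self-adjoint. Hence $L(x)$ and $L(p)$ commute for all $p$ and all interior $x$, and so for all $x$.

Let $\{e^i\}$ be a Jordan frame, and let $p$ lie in a Peirce space $\mathbb V_{ij}$ with $i\ne j$. Then
$$p/4=e^i\circ(p\circ e^j)=p\circ(e^i\circ e^j)=0.$$
So the frame spans $\mathbb V$, and $\mathcal K$ is polyhedral. $\square$

## 4. Concluding remarks

Theorem 3.7 carries the semi-distance and proximal distance of [10, 11] to all proper cones without using a spectral decomposition. The circular cone $\{(x_0,\bar x)\mid\|\bar x\|\le x_0\tan\omega\}$, singled out in [11], is linearly isomorphic to the second-order cone. For it, with $u(x)=2x_0$, our function is (1.2) evaluated at $(x_0,\bar x\cot\omega)$ and $(y_0,\bar y\cot\omega)$.

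The function $\mathbf d_{\mathcal K,u}$ is never a Bregman distance. On an interior ray it is a positive multiple of $(\sqrt\alpha-\sqrt\beta)^2$, whose derivative $1-\sqrt{\beta/\alpha}$ in $\alpha$ does not have the form $g(\alpha)-g(\beta)$.

Our results concern the distance and the well-posedness of (1.1). They leave the following questions open.

- Under which assumptions on $f$ and $\lambda_k$ do the iterates (1.1) converge to a minimizer? By Proposition 3.10, a general argument cannot rely on an induced proximal distance.
- On power, exponential or $p$-order cones, is there a function with properties (a) and (b) that has a closed form?
- Can the additive error in (e) be replaced by a factor $1+\varepsilon$?

## References

[1] P. M. Alberti, *A note on the transition probability over C\*-algebras*, Lett. Math. Phys. **7** (1983), 25–32.

[2] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim. **43** (2004), 477–501.

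[3] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. **16** (2006), 697–725.

[4] R. Bhatia, T. Jain and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), 165–191.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[6] C. A. Fuchs and C. M. Caves, *Mathematical techniques for quantum communication theory*, Open Syst. Inf. Dyn. **3** (1995), 345–356.

[7] P. Harremoës, *Quantum information on spectral sets*, arXiv:1701.06688.

[8] G. Kimura, K. Nuida and H. Imai, *Distinguishability measures and entropies for general probabilistic theories*, Rep. Math. Phys. **66** (2010), 175–206.

[9] K. Matsumoto, *Reverse test and quantum analogue of classical fidelity and generalized fidelity*, arXiv:1006.0302.

[10] X.-H. Miao and J.-S. Chen, *A semi-distance and proximal distance associated with symmetric cone*, J. Nonlinear Convex Anal. **23** (2022), 241–250.

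[11] X.-H. Miao, C.-H. Huang, Y. Lim and J.-S. Chen, *A semi-distance associated with symmetric cone and a new proximal distance function on second-order cone*, Linear Nonlinear Anal. **5** (2019), 421–437.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] C. Walsh, *Gauge-reversing maps on cones, and Hilbert and Thompson isometries*, Geom. Topol. **22** (2018), 55–104.
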